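# Beyond the Influence Function: An $n^{-2/3}$ Law for Halfspace Depth Regions and Scale Curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

Depth-based descriptive measures are usually analyzed by replacing their estimation error with an average of influence function values. We find the error of this approximation for the halfspace depth. In every dimension $d\ge2$, for a continuously differentiable density with convex positivity set and mild polynomial decay, it equals $Bn^{-2/3}+o_P(n^{-2/3})$ with an explicit *nonrandom* $B$. No smoothness of the depth contours is assumed. The result covers the volume and the probability content of a depth region, depth quantiles, and the scale and kurtosis curves at fixed arguments. For the first three, $B$ is always negative. For the scale curve, $B$ vanishes if the density is constant on the contour, but every compactly supported density in the class has arbitrarily small perturbations for which it does not.

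When $B\ne0$ and the asymptotic variance is positive, the normal approximation has an error of exact order $n^{-1/6}$, of which the ordinary bootstrap corrects only the fraction $2^{2/3}-1$. Among resample sizes proportional to $n$, exactly one corrects all of it, namely $0.2203\ldots n$. This proportion does not depend on the distribution, the dimension or the functional.

*AMS 2020 Subject Classification:* Primary 62G20; Secondary 62G09, 62H05, 60D05.

*Key words and phrases:* halfspace depth; generalized quantiles; scale curve; Bahadur representation; cube root asymptotics; bootstrap.

## 1 Introduction

Liu, Parelius and Singh [12] proposed to describe a multivariate distribution by curves computed from its central regions. Serfling [19] represented these curves as generalized quantile functions in the sense of Einmahl and Mason [6], and Wang and Serfling [21] obtained their influence functions (IF's). Inference then rests on the expansion

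$$T(F_n)-T(F)=\frac1n\sum_{i=1}^n IF(X_i)+R_n ,\tag{1}$$

where $F_n$ is the empirical distribution of a sample $X_1,\dots,X_n$ from $F$. The IF's in [21] resemble that of a univariate quantile, for which $R_n$ is a fluctuation of order $n^{-3/4}$ (Bahadur [2], Kiefer [9]). We show that for the halfspace depth the resemblance ends with the linear term, and that this affects both the normal approximation and the bootstrap.

We first fix the setting. The halfspace depth $D(x,F)$ is the infimum of $F(H)$ over closed halfspaces $H$ containing $x$. For $0<p<1$, put

$$I(a,F)=\{x:D(x,F)\ge a\},\quad \alpha_p(F)=\sup\{a:F(I(a,F))\ge p\},\quad C_F(p)=I(\alpha_p(F),F).$$

Throughout, $d\ge2$ and $F$ has a density $f$ on $\mathbb R^d$ satisfying

**Condition A.**

(i) $f$ is continuously differentiable and $\{f>0\}$ is convex, and

(ii) $f(y)\le C(1+|y|)^{-d-1}$ and $|\nabla f(y)|\le C(1+|y|)^{-d-2}$ for some $C$.

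This allows finite normal mixtures and multivariate $t$ distributions down to the Cauchy. It requires neither symmetry nor unimodality, and the depth contours may have corners.

For locally Lipschitz functions $\ell$ and $\chi$, let $\lambda_F(A)=\int_A\ell(y)\,dy+\int_A\chi\,dF$. We treat

(a) the *size of a depth region*, $\lambda_F(I(\alpha,F))$, at a fixed level $\alpha$,

(b) the *depth quantile* $\alpha_p(F)$, and

(c) the *generalized quantile* $\lambda_F(C_F(p))$,

together with smooth functions of finitely many of these. Case (a) includes the volume of a region and the depth distribution function. Case (c) includes the scale curve ($\ell=1$, $\chi=0$), and yields the kurtosis curve and depth-trimmed means. We do not treat other depths, or the Lorenz curve, which involves all levels at once.

Our results may be summarized as follows. The sample depth of a point is a minimum over many halfspaces, and so falls below the empirical mass of the halfspace that is optimal for $F$. This deficit is of order $n^{-2/3}$. Averaging along a contour removes its randomness but not its mean, so that *$n^{2/3}R_n$ converges in probability to a constant $B$* (Theorem 3.1). The standardized statistic is therefore displaced by a multiple of $n^{-1/6}$ (Theorem 4.1). A bootstrap with resample size $N\sim\tau n$ reproduces this displacement multiplied by

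$$\kappa(\tau)=\sqrt\tau\,\big\{(1+1/\tau)^{2/3}-1\big\}.\tag{2}$$

We have $\kappa(1)=0.587\ldots$, and $\kappa(\tau)=1$ only for $\tau=0.2203\ldots$ (Theorem 4.2).

The earlier asymptotic results known to us for these functionals are of first order. Nolan [15] proved weak convergence of the sample contour, and Massé [13] treated the depth process. Limit theorems for depth-based curves appear in [19] and [20]. Concentration inequalities and strong limit theorems for the regions are given by Brunel [4] and by Ilienko, Molchanov and Turin [7].

Several of our ingredients have precedents. Nolan [15] also found that the normal direction to the sample contour converges at rate $n^{1/3}$, and our analysis at a single point is the cube root argument of Kim and Pollard [10]. A mean correction of the same order is classical for the maximum of a random walk with curved mean (Daniels and Skyrme [5]). That resampling doubles the noise in cube root problems is known from Abrevaya and Huang [1] and Kosorok [11]. Wu [22] used a special subsampling fraction to match a different second-order term, the skewness of a mean.

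Passing from a single point to a functional presents three difficulties. The contour need not be smooth, which we handle with the rolling ball lemma that Schütt and Werner [18] used for floating bodies (see [14] for the link with depth). The deficits must be shown to average out with small exceptional probability. Finally, $C_{F_n}(p)$ is calibrated on the same observations that define it, and convex sets are too rich a class for a direct entropy bound. These points are settled in Section 2. Section 3 gives the expansion and Section 4 its consequences. Cited tools are stated in an Appendix.

**Example** *Depth regions of the standard normal distribution.* The contour of depth $\alpha<1/2$ is the sphere of radius $R=\Phi^{-1}(1-\alpha)$. For the volume that it encloses, Theorem 3.1 gives

$$B=-\mu_d\,\frac{\text{area of the sphere}}{\varphi(R)}\Big(\frac{2\varphi(R)}{\pi R}\Big)^{1/3},\qquad \mu_d=E\sup_{t\in\mathbb R^{d-1}}\{L(t)-|t|^2/2\}.$$

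Here $\Phi$ and $\varphi$ are the standard normal cdf and density, and $L$ is Lévy's Brownian motion. By [8], $\mu_2=0.996\ldots$.

For $d=2$ and $\alpha=1/4$ the area is $1.43$ and $B\approx-8.9$. Numerical integration gives the asymptotic standard deviation $\sigma\approx1.94$. The leading term of $R_n$ is thus about $4.6\,n^{-1/6}$ standard errors. This exceeds one standard error at $n=10^3$ and is still $0.46$ at $n=10^6$. □

## 2 Expansions for the sample central regions

To cover the bootstrap as well, we work with weighted empirical distributions

$$F_w=\frac1n\sum_{i=1}^n w_i\delta_{X_i},\qquad \nu=F_w-F,\qquad \hat I(a)=I(a,F_w).$$

The weights are nonrandom and, for a fixed $C_0$, satisfy

**Condition B.** $\;0\le w_i\le\log n$, $\;\sum w_i=n$, and $\;s^2:=n^{-1}\sum w_i^2\le C_0$.

For $F_n$ we have $s=1$. Positive constants $c,C$ may depend on $F,p,\ell,\chi$ and $C_0$. We write $O^*(a_n)$ for a quantity bounded by $Ca_n(\log n)^C$. "With high probability" (w.h.p.) means with probability $1-O(1/n)$, uniformly over the weights.

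### 2.1 The population contour

Let $H(u,t)=\{y:u'y\ge t\}$. For $u=(1,v)$,

$$F(H(u,t))=\int_{\mathbb R^{d-1}}\int_{t-v'z}^\infty f(y_1,z)\,dy_1\,dz.\tag{3}$$

We may differentiate twice under the outer integral, the resulting integrands being $O((1+|z|)^{-d})$. By rotation and homogeneity, $F(H(u,t))$ is $C^2$ for $u\ne0$. Its derivative in $t$ is negative whenever its value lies in $(0,1)$, because the bounding hyperplane then meets $\{f>0\}$. So for $0<a<1$ the equation $F(H(u,q(u,a)))=a$ defines a $C^2$ function $q$, homogeneous of degree one in $u$, and

$$I(a,F)=\{x:u'x\le q(u,a)\text{ for all unit }u\}.$$

Interior points of this set have depth greater than $a$. Also, the depth is continuous and is positive exactly on $\{f>0\}$. Hence $D(X,F)$ has a continuous distribution whose support is an interval.

Fix $p\in(0,1)$ and put $\alpha=\alpha_p(F)$ and $K=I(\alpha,F)$. Then $F(K)=p$ and $K$ is a convex body in $\{f>0\}$. We place the origin in its interior. Write $q(u)=q(u,\alpha)$ and $H(u)=H(u,q(u))$. For unit $u$, let $g(u)$ be the density of $u'X$ at $q(u)$. Both $q$ and $g$ are positive and Lipschitz on the unit sphere.

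For each $x\in\partial K$ there is a unit vector $u_x$ with $u_x'x=q(u_x)$. It is an outer normal to $K$, and $H_x=H(u_x)$ is an optimal halfspace for $x$. Let $r(x)$ be the largest $r\le1$ such that $x$ lies in a closed ball of radius $r$ contained in $K$. Call $x$ *regular* if $r(x)>0$. With $S$ the surface measure on $\partial K$, put

$$\omega(dx)=\frac{S(dx)}{g(u_x)},\qquad e_x(u)=g(u)\{q(u)-u'x\}\ge0 .$$

On the subspace $u_x^\perp$ define a norm and a quadratic form by

$$\|t\|_x=\int_{u_x^\perp}|t'z|\,f(x+z)\,dz,\qquad A_x=-\int_{u_x^\perp}zz'\;u_x'\nabla f(x+z)\,dz .$$

**Lemma 2.1** *We have $S\{r\le t\}\le Ct$, so that $r^{-\beta}$ is integrable for $\beta<1$. If $x$ is regular, then $u_x$ is unique, $x=\nabla q(u_x)$, and*

$$e_x(u)\ge c\,r(x)|u-u_x|^2,\qquad e_x\Big(\frac{u_x+t}{|u_x+t|}\Big)=\tfrac12t'A_xt+o(|t|^2),\quad t\in u_x^\perp .\tag{4}$$

**Proof.** The first claim follows from (P4) of the Appendix after rescaling. At a regular point the normal is unique and the inscribed ball has center $x-r(x)u_x$. Hence $q(u)\ge u'x+r(x)(1-u'u_x)$, which is the inequality in (4). The nonnegative function $q(u)-u'x$ vanishes at $u_x$, so its gradient does too. For $v=u_x+t$,

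$$F(H(v,v'x))-\alpha=(g(u_x)+o(1))\{q(v)-v'x\}.$$

The left side has a minimum at $t=0$, where by (3) its Hessian is $A_x$. ∎

For regular $x$, let $Z_x$ be the centered continuous Gaussian field on $u_x^\perp$ with $Z_x(0)=0$ and $E(Z_x(t_1)-Z_x(t_2))^2=\|t_1-t_2\|_x$. All our constants are built from

$$m(x)=E\sup_{t\in u_x^\perp}\big\{Z_x(t)-\tfrac12t'A_xt\big\}>0 .\tag{5}$$

We shall also need the wedges $W(u,\delta)=\{y:|u'y-q(u)|\le\delta(1+|y|)\}$. For unit $u,v$,

$$H(v,t)\,\triangle\,H(u)\subset W\big(u,\,|v-u|+|t-q(u)|\big).\tag{6}$$

**Lemma 2.2** *We have $F(W(u,\delta))\le C\delta$ and, for $\delta\le1/2$,*

$$\iint F\big(W(u_x,\delta)\cap W(u_z,\delta)\big)\,S(dx)\,S(dz)\le C\delta^2\log(1/\delta).$$

**Proof.** On the shell $2^j\le1+|y|<2^{j+1}$ we have $f\le C2^{-j(d+1)}$. The part of a wedge in this shell has volume at most $C\delta2^{jd}$. The part of the intersection of two wedges whose normals make an angle $\theta$ has volume at most $C\delta^22^{jd}/\sin\theta$. Summing over $j$ proves the first claim and bounds the integrand by $C\min(\delta,\delta^2/\sin\theta)$.

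If $\sin\theta\le t$, then $z=\nabla q(u_z)$ lies within $Ct$ of one of the two points $\nabla q(\pm u_x)$. The part of a convex surface inside a ball has at most the surface area of the ball. So for $t\le1$ such points $z$ have measure at most $Ct^{d-1}\le Ct$. Integration completes the proof. ∎

### 2.2 The sample contour

By (P1), w.h.p., uniformly over halfspaces $H$ and $\tilde H$,

$$\nu(H)=O^*(n^{-1/2}),\qquad \nu(H)-\nu(\tilde H)=O^*\Big(\sqrt{F(H\triangle\tilde H)/n}+1/n\Big).\tag{7}$$

Define the *depth deficit* at $x\in\partial K$ by

$$\Delta(x)=\sup_{|u|=1}\{\nu(H_x)-\nu(H(u))-e_x(u)\}\ge0 .$$

Put $b_n=n^{-1/2}(\log n)^k$ for an arbitrary fixed $k$, on which constants may depend.

**Theorem 2.1** *Under Conditions A and B, w.h.p., uniformly for $|a-\alpha|\le b_n$,*

$$\int_{\hat I(a)}\ell\,dy-\int_K\ell\,dy=\int\ell(x)\{\nu(H_x)-(a-\alpha)-\Delta(x)\}\,\omega(dx)+O^*(n^{-3/4}).$$

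**Proof.** Work on the event (7). We have $\hat I(a)=\{y:u'y\le\hat q(u)\text{ for all unit }u\}$, where $\hat q(u)=\max\{t:F_w(H(u,t))\ge a\}$. If $t-q(u)=O^*(n^{-1/2})$, then (6), (7) and Lemma 2.2 give

$$F_w(H(u,t))=\alpha-g(u)\{t-q(u)\}+\nu(H(u))+O^*(n^{-3/4}).$$

By monotonicity in $t$, uniformly in $u$ and $a$,

$$g(u)\{\hat q(u)-q(u)\}=\nu(H(u))-(a-\alpha)+O^*(n^{-3/4}).$$

For regular $x$, let $(1+h(x))x$ be the boundary point of $\hat I(a)$ on the ray through $x$. Then $h(x)=O^*(n^{-1/2})$ and

$$h(x)=\inf_{u'x>0}\frac{Q(u)}{g(u)\,u'x},\qquad Q(u)=e_x(u)+\nu(H(u))-(a-\alpha)+O^*(n^{-3/4}).$$

Let $U=\{u:e_x(u)\le n^{-1/2}(\log n)^{k_1}\}$ with $k_1$ large. Outside $U$, both $Q(u)$ and the ratio exceed their values at $u_x$, so both infima may be taken over $U$.

On $U$ we have $u'x\ge c$ and $Q(u)=O^*(n^{-1/2})$. By (4) we also have $|u-u_x|=O^*(n^{-1/4})r(x)^{-1/2}$ there. Replacing the denominator by its value at $u_x$ therefore gives

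$$h(x)=\frac{\nu(H_x)-(a-\alpha)-\Delta(x)}{g(u_x)\,q(u_x)}+O^*(n^{-3/4})\,r(x)^{-1/2}.$$

In cone coordinates, the left side of the theorem equals

$$\int_{\partial K}\int_1^{1+h(x)}\ell(tx)\,t^{d-1}dt\;q(u_x)\,S(dx)=\int\ell(x)h(x)q(u_x)\,S(dx)+O^*(1/n).$$

Since $r^{-1/2}$ is integrable, the result follows. ∎

### 2.3 The average depth deficit

**Theorem 2.2** *Under Conditions A and B, $m$ is $\omega$-integrable. For every bounded measurable $\psi$ and every $\varepsilon>0$, w.h.p.,*

$$\Big|\,n^{2/3}\int\psi\,\Delta\,d\omega-s^{4/3}\int\psi\,m\,d\omega\,\Big|\le\varepsilon .$$

**Proof.** Let $\delta=n^{-1/4}$, and define $\Delta^\circ(x)$ like $\Delta(x)$ but with the supremum restricted to $|u-u_x|\le\delta$. Put $Y=n^{2/3}\int\psi\Delta^\circ d\omega$.

(i) *Localization.* On the event (7), the expression defining $\Delta(x)$ is at most

$$O^*\big(\sqrt{|u-u_x|/n}+1/n\big)-c\,r(x)|u-u_x|^2 .$$

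Hence $\Delta(x)=O^*(n^{-2/3})r(x)^{-1/3}$. For large $n$ the bound is negative when $r(x)\ge n^{-1/10}$ and $|u-u_x|>\delta$, so $\Delta=\Delta^\circ$ at such points $x$. By Lemma 2.1,

$$n^{2/3}\int(\Delta-\Delta^\circ)\,d\omega\le O^*(1)\int_{r<n^{-1/10}}r^{-1/3}dS=O^*(n^{-1/15}).$$

It remains to study $Y$.

(ii) *Concentration.* By (6), an observation outside $W_x=W(u_x,C\delta)$ contributes nothing to the differences $F_w(H_x)-F_w(H(u))$ that enter $\Delta^\circ(x)$. So replacing $X_i$ by $\tilde X_i$ changes $Y$ by at most $v(X_i)+v(\tilde X_i)$, where

$$v(y)=Cn^{-1/3}\log n\cdot S\{x:y\in W_x\}.$$

We have $v^2=O^*(n^{-2/3})$. By Fubini's theorem and Lemma 2.2,

$$Ev(X)^2=O^*(n^{-2/3}\delta^2)=O^*(n^{-7/6}).$$

The $i$th increment of the Doob martingale of $Y$ is bounded by $v(X_i)+Ev(X)$. The inequalities of Burkholder and Rosenthal now give

$$E|Y-EY|^{14}\le C\big\{(nEv^2)^7+nEv^{14}\big\}=O^*(n^{-7/6}).$$

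Thus $|Y-EY|\le\varepsilon/3$ w.h.p.

(iii) *A bound at one point.* Fix a regular $x$ and let $M(\rho)=\sup_{|u-u_x|\le\rho}|\nu(H_x)-\nu(H(u))|$. By (6), Lemma 2.2 and (P2), $EM(\rho)^2\le C\rho/n$. Put

$$\rho_0=n^{-1/3}r(x)^{-2/3},\qquad D_0=r(x)\rho_0^2=(\rho_0/n)^{1/2}=n^{-2/3}r(x)^{-1/3}.$$

If $\Delta^\circ(x)>yD_0$, then by (4) we have $M(2^j\sqrt y\,\rho_0)\ge c4^jyD_0$ for some $j\ge0$. Chebyshev's inequality gives

$$P\big(\Delta^\circ(x)>yD_0\big)\le C\sum_{j\ge0}8^{-j}y^{-3/2}.$$

So $n^{2/3}\Delta^\circ(x)$ is uniformly integrable, with mean at most $Cr(x)^{-1/3}$. In the same way, the probability that the expression defining $\Delta(x)$ is nonnegative at some $u$ with $|u-u_x|\ge y\rho_0$ is at most $Cy^{-3}$.

(iv) *The limit at one point.* Take any sequence of weights along which $s\to s_0$. For $t\in u_x^\perp$, let $u(t)$ be the unit vector in the direction of $u_x+n^{-1/3}t$. By (4), $n^{2/3}e_x(u(t))\to t'A_xt/2$ locally uniformly. All the halfspaces $H(u)$ have probability $\alpha$, so

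$$n^{2/3}\{\nu(H_x)-\nu(H(u(t)))\}=n^{-1/3}\sum_i w_i\big(\mathbf 1_{H_x}-\mathbf 1_{H(u(t))}\big)(X_i).\tag{8}$$

In coordinates $y=x+y_1u_x+z$, the halfspace $H(u(t))$ is $\{y_1\ge-n^{-1/3}t'z+O(n^{-2/3})\}$. By dominated convergence, locally uniformly,

$$n^{1/3}F\big(H(u(t_1))\triangle H(u(t_2))\big)\to\|t_1-t_2\|_x .$$

By (P3), the process (8) converges weakly on compact sets to $s_0Z_x$. Together with (iii), this gives

$$n^{2/3}E\Delta^\circ(x)\to E\sup_t\big\{s_0Z_x(t)-\tfrac12t'A_xt\big\}=s_0^{4/3}m(x).$$

For the equality, replace $t$ by $s_0^{2/3}t$ and note that $Z_x(ct)$ has the law of $\sqrt c\,Z_x(t)$ as a process.

In particular $m\le Cr^{-1/3}$, which is integrable. By dominated convergence, $EY\to s_0^{4/3}\int\psi m\,d\omega$. Since $1\le s^2\le C_0$, a subsequence argument shows that $EY-s^{4/3}\int\psi m\,d\omega\to0$ uniformly over the weights. With (i) and (ii), this proves the theorem. ∎

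### 2.4 The empirical content of a sample region

Only about $\sqrt n$ observations lie close enough to $\partial K$ for their membership in $\hat I(a)$ to be in doubt. We show that their exact positions have little effect on the region itself.

**Theorem 2.3** *Under Conditions A and B, w.h.p., uniformly for $|a-\alpha|\le b_n$,*

$$\int_{\hat I(a)}\chi\,d\nu=\int_K\chi\,d\nu+O^*(n^{-3/4}).$$

**Proof.** We may assume $\chi\ge0$. We may also enlarge $k$ so that $\sup_H|\nu(H)|\le b_n$ on the event (7). Let

$$\Sigma=I(\alpha-3b_n,F)\setminus I(\alpha+3b_n,F),\qquad J=\{i:X_i\in\Sigma\}.$$

On that event, $\hat I(a)\triangle K\subset\Sigma$ for $|a-\alpha|\le2b_n$. Since $q(u,a)$ is locally Lipschitz in $a$, we have $0<F(\Sigma)\le Cb_n$. By (P1), w.h.p. $|J|=O^*(n^{1/2})$ and $\nu(\Sigma)=O^*(n^{-3/4})$.

Condition on $J$ and on the observations outside $\Sigma$. The remaining observations are then independent with law $F(\cdot\mid\Sigma)$, and the conditional mean of $F_w$ is

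$$\tilde F=\frac1n\sum_{i\notin J}w_i\delta_{X_i}+F_w(\Sigma)\,F(\cdot\mid\Sigma).$$

The regions $\tilde I(a)=I(a,\tilde F)$ are nested and are fixed by the conditioning. Consider the class consisting of all halfspaces and all sets $\tilde I(a)\cap\{\chi>t\}$ and $K\cap\{\chi>t\}$. Its VC dimension is bounded in terms of $d$. Applying (P1) conditionally, we find that w.h.p. $|F_w-\tilde F|\le\eta$ on this class, for a nonrandom $\eta=O^*(n^{-3/4})$. The bound for halfspaces gives

$$\hat I(a+2\eta)\subset\tilde I(a+\eta)\subset\hat I(a)\subset\tilde I(a-\eta)\subset\hat I(a-2\eta).\tag{9}$$

Let $A=\tilde I(a\pm\eta)$. Since $A\triangle K\subset\Sigma$,

$$\int_A\chi\,d\tilde F-\int_K\chi\,d\tilde F=\frac{F_w(\Sigma)}{F(\Sigma)}\Big(\int_A\chi\,dF-\int_K\chi\,dF\Big).$$

Replacing the ratio by 1 changes the right side by at most $C|\nu(\Sigma)|$. Replacing $\tilde F$ by $F_w$ changes the left side by at most $C\eta$, by integration over the level sets of $\chi$. Hence $\int_A\chi\,d\nu=\int_K\chi\,d\nu+O^*(n^{-3/4})$.

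Finally, Theorem 2.1 with $\ell=\chi f$ shows that the integrals of $\chi\,dF$ over the two extreme sets in (9) differ by $O^*(n^{-3/4})$. The result follows from (9) and $\chi\ge0$. ∎

## 3 The second-order term of a depth-based generalized quantile functional

Put

$$f_D=\int f\,d\omega,\qquad \theta=f_D^{-1}\int(\ell+\chi f)\,d\omega ,$$

and attach to each functional two functions $\gamma$ and $\psi$ as follows.

| | Functional $T$ | $\gamma$ | $\psi$ |
|---|---|---|---|
| (a) | $\lambda_F(I(\alpha,F))$, with $\alpha$ held fixed | $\chi$ | $\ell+\chi f$ |
| (b) | $\alpha_p(F)$ | $1/f_D$ | $f/f_D$ |
| (c) | $\lambda_F(C_F(p))$ | $\chi-\theta$ | $\ell+(\chi-\theta)f$ |

Define

$$IF(y)=\gamma(y)\mathbf 1_K(y)-\int_K\gamma\,dF+\int\psi(x)\big(\mathbf 1\{y\in H_x\}-\alpha\big)\,\omega(dx),\qquad B=-\int\psi\,m\,d\omega .$$

The function $IF$ is bounded and has mean zero. For the functionals covered by Theorems 2.2, 2.3 and 3.1 of [21], it is the influence function found there, written as a contour integral.

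**Theorem 3.1** *Let $d\ge2$ and $0<p<1$, and assume Conditions A and B. Let $T$ be one of the functionals (a)–(c). For every $\varepsilon>0$, uniformly over the weights,*

$$P\Big(\Big|T(F_w)-T(F)-\frac1n\sum_{i=1}^nw_i\,IF(X_i)-s^{4/3}Bn^{-2/3}\Big|>\varepsilon n^{-2/3}\Big)=O(1/n).\tag{10}$$

*If $\psi=0$ on $\partial K$, the quantity in absolute value is $O^*(n^{-3/4})$ w.h.p.*

*Moreover, (10) holds for $T=\Psi(T_1,\dots,T_j)$, where the $T_i$ are such functionals, possibly at different levels, and $\Psi$ is $C^2$ near their true values. In that case $IF=\sum\partial_i\Psi\cdot IF_i$ and $B=\sum\partial_i\Psi\cdot B_i$.*

**Proof.** Write $\zeta(x)=\nu(H_x)-\Delta(x)$. By Theorems 2.1 and 2.3, w.h.p., uniformly for $|a-\alpha|\le b_n$,

$$\lambda_{F_w}(\hat I(a))-\lambda_F(K)=\int_K\chi\,d\nu+\int(\ell+\chi f)\{\zeta-(a-\alpha)\}\,d\omega+O^*(n^{-3/4}).\tag{11}$$

The case $\ell=0$, $\chi=1$ reads

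$$F_w(\hat I(a))-p=\nu(K)+\int f\zeta\,d\omega-(a-\alpha)f_D+O^*(n^{-3/4}).$$

The first two terms on the right are $O^*(n^{-1/2})$ w.h.p., with constants not depending on $k$. For large $k$, the nonincreasing function on the left thus changes sign within $|a-\alpha|\le b_n$, and

$$\alpha_p(F_w)-\alpha=f_D^{-1}\Big\{\nu(K)+\int f\zeta\,d\omega\Big\}+O^*(n^{-3/4}).$$

This treats (b). Taking $a=\alpha$ and $a=\alpha_p(F_w)$ in (11) treats (a) and (c). In all three cases, w.h.p.,

$$T(F_w)-T(F)=\frac1n\sum w_i\,IF(X_i)-\int\psi\,\Delta\,d\omega+O^*(n^{-3/4}).$$

Now apply Theorem 2.2. For the last claim, the Taylor remainder of $\Psi$ is $O^*(1/n)$ w.h.p. ∎

In particular, the remainder in (1) satisfies $n^{2/3}R_n\to B$ in probability. We now examine $B$ in the main cases, writing $\sigma^2=\int IF^2\,dF$.

### 3.1 Depth regions, the depth distribution, and depth quantiles

**Corollary 3.1** *Under Condition A, each of the functionals $\operatorname{vol}I(\alpha,F)$, $F(I(\alpha,F))$ and $\alpha_p(F)$ has $B<0$ and $\sigma>0$. Also,*

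$$E\operatorname{vol}I(\alpha,F_n)=\operatorname{vol}I(\alpha,F)-n^{-2/3}\int m\,d\omega+o(n^{-2/3}).$$

**Proof.** In each case $\psi>0$, so $B<0$.

For the volume, $IF$ equals $-\alpha\,\omega(\partial K)\ne0$ in the interior of $K$. For the other two, let $y$ tend to a regular point $x_0$. The only regular $x$ with $x_0\in H_x$ is $x_0$ itself, by Lemma 2.1, so $\omega\{x:y\in H_x\}\to0$. Hence $IF$ jumps by $\gamma\ne0$ across $\partial K$ at $x_0$. Thus $\sigma>0$ in all three cases.

The region $I(\alpha,F_n)$ lies in the ball whose radius is the $\lceil n\alpha\rceil$th largest $|X_i|$. This radius exceeds $t\ge C$ with probability at most $2^n(C/t)^{n\alpha}$, so the volume has a bounded fourth moment for large $n$. By Hölder's inequality, the exceptional event in (10) contributes $O(n^{-3/4})$ to the mean of $R_n$. ∎

In the plane, $Z_x$ is a multiple of two-sided Brownian motion. Also $A_x=g(u_x)R(x)$, where $R(x)$ is the radius of curvature of the contour. With $b(x)=\int_{u_x^\perp}|z|f(x+z)\,dz$, Brownian scaling gives

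$$\int m\,d\omega=\mu_2\int_{\partial K}b(x)^{2/3}\,g(u_x)^{-4/3}\,R(x)^{-1/3}\,S(dx).$$

This is a weighted affine perimeter, as in the formula of Rényi and Sulanke [17] for the convex hull of a uniform planar sample. For depth regions, the exponent $2/3$ persists in every dimension.

### 3.2 The scale curve

For $V_F(p)=\operatorname{vol}C_F(p)$, Theorem 3.1 gives

$$B(p)=\int\Big(\frac{f}{\bar f}-1\Big)m\,d\omega,\qquad \bar f=\frac{f_D}{\omega(\partial K)} .$$

Thus $B(p)$ is proportional to the covariance of $f$ and $m$ along the contour. Recalibrating the region to content $p$ cancels the deficit on average, but moves volume between places of different density.

**Corollary 3.2** *Assume Condition A.*

*(i) If $f$ is constant on $\partial K$, as for an elliptically symmetric $F$, then the scale curve has $R_n=O^*(n^{-3/4})$ w.h.p.*

*(ii) If $f$ has compact support, there are densities satisfying Condition A, arbitrarily close to $f$ in the $C^1$ norm, whose scale curves have $B\ne0$ at the contour of depth $\alpha$.*

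**Proof.** In case (i) we have $\psi=0$ on $\partial K$.

For (ii), we first make $m$ nonconstant. A boundary point $x$ is regular exactly when $q(u)-u'x$ has a unique zero on the unit sphere, with positive definite Hessian there. Indeed, this property gives $q(u)-u'x\ge c|u-u_x|^2$ by compactness, and hence an inscribed ball. So the regular points form a relatively open set. On this set $A_x$ and $\|\cdot\|_x$ vary continuously, and so does $m$, by the Sudakov–Fernique inequality and scaling.

Take distinct regular points $x_0,x_1$, and suppose $m(x_0)=m(x_1)$. Choose a small closed ball in $\{f>0\}$ that is centered on $\partial H_{x_0}$ and misses $\partial H_{x_1}$. In coordinates $y=x_0+y_1u_{x_0}+z$, add to $f$ a smooth function $\varepsilon h_1(y_1)h_2(z)$ supported in this ball. We take $h_2\ge0$ and nonzero, and $h_1$ odd with $h_1'(0)=1$ and $\int_0^\infty h_1=0$.

The total mass, the masses of $H_{x_0}$ and $H_{x_1}$, and the values of $f$ on their boundaries do not change. By (3), neither do $q$ and $\nabla q$ at $u_{x_0}$ and $u_{x_1}$. For small $\varepsilon>0$ the change in $q$ is small in $C^2$, so both points remain regular points of the contour. The form $A_{x_0}$ decreases by $\varepsilon\int zz'h_2(z)\,dz$. Hence $m(x_0)$ strictly increases, while $m(x_1)$ is unchanged. We may therefore assume that $m$ is not $\omega$-almost everywhere constant.

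For small $v$, let $F_v$ be the image of $F$ under the projective map $y\mapsto y/(1+v'y)$. It satisfies Condition A, and its density tends to $f$ in $C^1$ as $v\to0$. On the support of $F$ the map preserves halfspaces, and hence population and sample depths. So the scale curve of $F_v$, and likewise its sample version, is the functional (c) for $F$ with $\chi=0$ and $\ell$ the Jacobian $(1+v'y)^{-d-1}$. Since an expansion of the form (10) determines $B$, the constant for $F_v$ is

$$-\int(1+v'x)^{-d-1}\,(m(x)-\bar m)\,\omega(dx),\qquad \bar m=f_D^{-1}\int fm\,d\omega .$$

If this vanished for all $v$ near 0, its power series would show that every moment of the compactly supported signed measure $(m-\bar m)\,d\omega$ is zero. Then $m=\bar m$ almost everywhere, a contradiction. ∎

The hypothesis in (i) is Condition D(iii) of [21], imposed on one contour. The $n^{-2/3}$ term is therefore absent from the elliptical scale curves used as examples there.

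The choice $\ell=f$, $\chi=0$ in (c) gives $\psi=0$ for every $F$ satisfying Condition A. Hence, w.h.p.,

$$F(C_{F_n}(p))=p-(F_n-F)(K)+O^*(n^{-3/4}).$$

The true coverage of a sample central region has no $n^{-2/3}$ term, even when its volume does.

### 3.3 The kurtosis curve

Let $V_-,V_0,V_+$ be the values of the scale curve at $(1-p)/2$, $1/2$ and $(1+p)/2$, with constants $B_-,B_0,B_+$. The kurtosis functional of [21] is $(V_-+V_+-2V_0)/(V_+-V_-)$. By the last part of Theorem 3.1, it satisfies (10) with

$$B=\frac{2\{(V_0-V_-)B_++(V_+-V_0)B_--(V_+-V_-)B_0\}}{(V_+-V_-)^2}.$$

## 4 The normal approximation and the bootstrap

In this section $T$ is any functional covered by Theorem 3.1, and $\hat T=T(F_n)$.

**Theorem 4.1** *Under Condition A, if $\sigma>0$, then uniformly in $t$,*

$$P\big(\sqrt n\,(\hat T-T(F))\le\sigma t\big)=\Phi(t)-\frac B\sigma\,\varphi(t)\,n^{-1/6}+o(n^{-1/6}).$$

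**Proof.** By (10), outside an event of probability $O(1/n)$, the variable $\sqrt n(\hat T-T(F))$ is within $\varepsilon n^{-1/6}$ of $n^{-1/2}\sum IF(X_i)+Bn^{-1/6}$. By the Berry–Esseen theorem, the probability in question is within $C\varepsilon n^{-1/6}+O(n^{-1/2})$ of $\Phi(t-n^{-1/6}B/\sigma)$. Since $\varepsilon$ is arbitrary, the result follows. ∎

For the functionals of Corollary 3.1, the rate of convergence to normality is thus exactly $n^{-1/6}$ for every $F$ satisfying Condition A.

Now draw $N$ points with replacement from the sample, and let $T^*$ be the value of $T$ at their empirical distribution. Write $P^*$ for probability given the sample. Let $\xi^*_\beta$ be the $\beta$th quantile of $\sqrt N(T^*-\hat T)$ under $P^*$, and put $z_\beta=\Phi^{-1}(\beta)$.

**Theorem 4.2** *Assume Condition A and $\sigma>0$. Let $N/n\to\tau\in(0,\infty)$, and let $\kappa=\kappa(\tau)$ be given by (2).*

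*(i) For every $\varepsilon>0$, with probability $1-O(n^{-1/2})$,*

$$\sup_t\Big|P^*\big(\sqrt N(T^*-\hat T)\le\sigma t\big)-\Phi(t)+\kappa\frac B\sigma\varphi(t)\,n^{-1/6}\Big|\le\varepsilon n^{-1/6}.$$

*(ii) For $0<\beta<1$, the bootstrap lower confidence limit has coverage*

$$P\big(T(F)\ge\hat T-\xi^*_\beta/\sqrt n\big)=\beta+(\kappa-1)\frac B\sigma\varphi(z_\beta)\,n^{-1/6}+o(n^{-1/6}).$$

*(iii) If $B\ne0$, the coverage error is $o(n^{-1/6})$ if and only if $\tau=y^{-2}=0.2203\ldots$, where $y$ is the positive root of $y^3-y^2-y-3=0$.*

**Proof.** The resample has empirical distribution $F_w$ with $w_i=nM_i/N$, where the counts $M_i$ are multinomial and independent of the sample. A binomial tail bound gives $\max w_i\le\log n$ with probability $1-o(1/n)$.

The sum $\sum M_i^2$ equals $N$ plus twice the number of coinciding pairs of draws. These coincidences are pairwise independent, so the sum has mean $N+N(N-1)/n$ and variance $O(n)$. Hence, with probability $1-O(1/n)$, Condition B holds with $C_0=2+1/\tau$, and $s^2$ is within any prescribed distance of $1+1/\tau$.

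Apply (10) conditionally on the weights, and subtract (10) for $F_n$. Except on an event of joint probability $O(1/n)$,

$$\Big|\sqrt N(T^*-\hat T)-\frac{\sqrt N}{n}\sum(w_i-1)\,IF(X_i)-\kappa Bn^{-1/6}\Big|\le\varepsilon n^{-1/6}.$$

By Markov's inequality, this exceptional event has $P^*$-probability at most $n^{-1/2}$, except on a set of samples of probability $O(n^{-1/2})$.

Given the sample, the middle term is a centered and normalized sum of $N$ independent bounded variables. Its variance is the sample variance of the $IF(X_i)$, which is $\sigma^2+O^*(n^{-1/2})$ w.h.p. The Berry–Esseen theorem now gives (i), since $\varepsilon$ is arbitrary.

It follows that for every $\varepsilon>0$, with probability $1-O(n^{-1/2})$,

$$\big|\xi^*_\beta-\sigma z_\beta-\kappa Bn^{-1/6}\big|\le\varepsilon n^{-1/6}.\tag{12}$$

Combining this with Theorem 4.1 proves (ii).

For (iii), put $y=\tau^{-1/2}$. The equation $\kappa=1$ becomes $(1+y^2)^2=(1+y)^3$, that is, $y^3-y^2-y-3=0$. By Descartes' rule this has exactly one positive root, $y=2.1303\ldots$. ∎

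Theorem 4.1 and (12) allow a comparison of one-sided limits. Take as the unit the leading coverage error of the normal limit with $\sigma$ known. With $N=n$, the limit in (ii) has error $2-2^{2/3}\approx0.41$. The percentile limit $\hat T+\xi^*_\beta/\sqrt n$ has error $2^{2/3}\approx1.59$, which is worse than making no correction. In an equal-tailed two-sided interval the $n^{-1/6}$ terms cancel in the total coverage, but the two tails remain unbalanced.

Relation (12) also gives a corrected estimator. With $N=n$, put

$$\tilde T=\hat T-\frac{\operatorname{med}^*(T^*)-\hat T}{2^{2/3}-1},$$

where $\operatorname{med}^*$ is the median under $P^*$. Then $\tilde T-T(F)=n^{-1}\sum IF(X_i)+o_P(n^{-2/3})$. Neither this correction nor the choice $N\approx0.22\,n$ requires estimating the density, the curvature of the contour, or the function $m$.

## References

[1] Abrevaya, J. and Huang, J. (2005). On the bootstrap of the maximum score estimator. *Econometrica* **73** 1175–1204.

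[2] Bahadur, R. R. (1966). A note on quantiles in large samples. *Annals of Mathematical Statistics* **37** 577–580.

[3] Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics* **9** 323–375.

[4] Brunel, V.-E. (2019). Concentration of the empirical level sets of Tukey's halfspace depth. *Probability Theory and Related Fields* **173** 1165–1196.

[5] Daniels, H. E. and Skyrme, T. H. R. (1985). The maximum of a random walk whose mean path has a maximum. *Advances in Applied Probability* **17** 85–99.

[6] Einmahl, J. H. J. and Mason, D. M. (1992). Generalized quantile processes. *Annals of Statistics* **20** 1062–1078.

[7] Ilienko, A., Molchanov, I. and Turin, R. (2023). Strong limit theorems for empirical halfspace depth trimmed regions. arXiv:2308.11393.

[8] Janson, S., Louchard, G. and Martin-Löf, A. (2010). The maximum of Brownian motion with parabolic drift. *Electronic Journal of Probability* **15** 1893–1937.

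[9] Kiefer, J. (1967). On Bahadur's representation of sample quantiles. *Annals of Mathematical Statistics* **38** 1323–1342.

[10] Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Annals of Statistics* **18** 191–219.

[11] Kosorok, M. R. (2008). Bootstrapping the Grenander estimator. *IMS Collections* **1** 282–292.

[12] Liu, R. Y., Parelius, J. M. and Singh, K. (1999). Multivariate analysis by data depth: descriptive statistics, graphics and inference. *Annals of Statistics* **27** 783–858.

[13] Massé, J.-C. (2004). Asymptotics for the Tukey depth process, with an application to a multivariate trimmed mean. *Bernoulli* **10** 397–419.

[14] Nagy, S., Schütt, C. and Werner, E. M. (2019). Halfspace depth and floating body. *Statistics Surveys* **13** 52–118.

[15] Nolan, D. (1992). Asymptotics for multivariate trimming. *Stochastic Processes and their Applications* **42** 157–169.

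[16] Pollard, D. (1990). *Empirical Processes: Theory and Applications.* Institute of Mathematical Statistics, Hayward.

[17] Rényi, A. and Sulanke, R. (1964). Über die konvexe Hülle von $n$ zufällig gewählten Punkten II. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **3** 138–147.

[18] Schütt, C. and Werner, E. (1990). The convex floating body. *Mathematica Scandinavica* **66** 275–290.

[19] Serfling, R. (2002). Generalized quantile processes based on multivariate depth functions, with applications in nonparametric multivariate analysis. *Journal of Multivariate Analysis* **83** 232–247.

[20] Wang, J. (2019). Asymptotics of generalized depth-based spread processes and applications. *Journal of Multivariate Analysis* **169** 363–380.

[21] Wang, J. and Serfling, R. (2006). Influence functions for a general class of depth-based generalized quantile functions. *Journal of Multivariate Analysis* **97** 810–826.

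[22] Wu, C. F. J. (1990). On the asymptotic properties of the jackknife histogram. *Annals of Statistics* **18** 1438–1452.

## 5 Appendix: Brief background on the tools used

The inequalities of Burkholder, Rosenthal, Berry–Esseen and Sudakov–Fernique are used in their standard forms. The other cited results are as follows.

**(P1) Relative deviations** (Vapnik and Chervonenkis; see [3, Section 5]). Let $X_1,\dots,X_j$ be independent with law $Q$, where $j\le n$, and let $\mathcal A$ be a class of sets of VC dimension at most $v$. With probability at least $1-n^{-3}$, for all $A\in\mathcal A$,

$$\Big|\sum_{i\le j}\big(\mathbf 1_A(X_i)-Q(A)\big)\Big|\le C_v\Big(\sqrt{jQ(A)\log n}+\log n\Big).$$

For weights in $[0,\log n]$, write $w_i=\int_0^{\log n}\mathbf 1\{w_i>t\}\,dt$ and apply the bound to the at most $n$ distinct nonempty subsamples that arise. The weighted sum then obeys the same bound multiplied by $\log n$, with probability at least $1-n^{-2}$.

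**(P2) A maximal inequality** [16, Section 7]. Let each $h_t$ be a difference of two indicators of halfspaces, and let all the $h_t$ vanish outside a set $W$. Then

$$E\sup_t\Big|\sum_iw_i\big(h_t(X_i)-Eh_t(X_i)\big)\Big|^2\le C_d\,F(W)\sum_iw_i^2 .$$

**(P3) A functional central limit theorem** [16, Theorem 10.6]. For $t$ in a closed Euclidean ball about the origin, let $h_{n,t}$ be functions as in (P2) with mean zero, vanishing outside $W_n$, and with $h_{n,0}=0$. Suppose that $\max_i|a_{ni}|\to0$ and that $F(W_n)\sum_ia_{ni}^2$ is bounded. Suppose also that the variances of the increments of $\sum_ia_{ni}h_{n,t}(X_i)$ converge uniformly to a continuous limit. Then this process converges weakly in the supremum norm to the centered continuous Gaussian process with those limiting increment variances.

**(P4) The rolling ball lemma** [18]. If a convex body $K\subset\mathbb R^d$ contains a unit ball, then for $0\le t\le1$,

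$$S\{x\in\partial K:r(x)\ge t\}\ge(1-t)^{d-1}S(\partial K).$$
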